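\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\QS}{Q^{\mathrm{SS}}}
\newcommand{\QM}{Q^{\mathrm{MU}}}
\newcommand{\QW}{Q^{\mathrm{WU}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{How Complex Is the Test?}\\
\textbf{Optimal Characterizations of Collective Rationalizability}}
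\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled binary choices are \textit{collectively rationalizable} by a model if they are an average of individual choice rules that obey it. For Simple Scalability, Moderate Utility, and Weak Utility on $n$ options, \citet{si} characterizes this property by a list of candidate extreme points and by a linear system with at least $n!$ blocks. This paper determines the extreme points exactly and replaces the three systems by systems whose exponents are optimal up to constant factors. For Moderate Utility the optimal size is $2^{\Theta(n^2)}$. An exact system with $2^{n^2/8+O(n)}$ inequalities exists, and every linear or semidefinite system has size $2^{\Omega(n^2)}$, even if it may err by a small constant in each choice probability. The optimal size is only $2^{\Theta(n)}$ for Weak Utility, and for Simple Scalability at any small fixed tolerance. The intermediate model is therefore by far the hardest to describe. As a consequence, the partial order polytope has linear and semidefinite extension complexity $2^{\Theta(n^2)}$.
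\end{abstract}

\section{Introduction}

When subjects choose between pairs of options, the pooled choice frequencies often fail to be stochastically transitive. One explanation is that some pairs are harder to compare than others. Another is that subjects have different tastes. To separate the two, \citet{si} asks whether the pooled frequencies are an average of individual choice rules, each satisfying a given model. Three nested models are considered. Simple Scalability (SS) has no variation in comparison difficulty, Moderate Utility (MU) requires difficulty to be a metric, and Weak Utility (WU) drops the triangle inequality.

Theorem 1 of \citet{si} describes each resulting polytope in two ways. The first is as the convex hull of a list of candidates with entries in $\{0,\frac12,1\}$. The second is by a linear system with auxiliary variables, which has $n!$ blocks for SS and WU and $2^{\Theta(n^2\log n)}$ blocks for MU. The accompanying statistical test projects onto the polytope once for each bootstrap draw, so the size of the description matters. Which candidates are really needed, and how small can the linear system be?

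I answer the first question in Theorem~\ref{thm:extreme}. The candidates correspond to semiorders, partial orders, and acyclic relations, and whether a candidate is extreme can be read from the pattern of its ties in polynomial time.

The main contribution is Theorem~\ref{thm:size}, which answers the second question and is summarized in Table~\ref{tab:size}. The lower bounds use no complexity-theoretic assumption. They hold for semidefinite as well as linear systems, and they continue to hold if the system may accept data that miss the model by up to $10^{-5}$ in every probability.

\begin{table}[ht]
\centering
\caption{Size of characterizations of collective rationalizability}\label{tab:size}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|lccc|}
\hline
Model & System of \citet{si} & System in this paper & Lower bound\\
\hline
SS & $2^{\Theta(n\log n)}$ & $O(n(k+2)^n)$, tolerance $\frac1{2k}$ & $2^{\Omega(n)}$\\
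MU & $2^{\Theta(n^2\log n)}$ & $2^{n^2/8+O(n)}$, exact & $2^{\Omega(n^2)}$\\
WU & $2^{\Theta(n\log n)}$ & $n2^{n-1}+n(n-1)$, exact & $2^{\Omega(n)}$\\
\hline
\end{tabular}
\end{table}

The hardest entry is the lower bound for Moderate Utility. The usual encodings of hard problems into ordering problems spend at least one option on each Boolean variable, so they cannot give more than $2^{\Omega(n)}$. I store one variable in each of $\Omega(n^2)$ \textit{pairs} of options. Only $O(n)$ options are then available for expressing $\Omega(n^2)$ constraints, and this forces the constraints into a product form. The proof shows that transitivity can evaluate all constraints of this form, and that some formulas of this form are as hard for sums of squares as random formulas are.

\paragraph{Related Literature.}
Apart from \citet{si}, the closest work is \citet{davis}. They give network flow systems of size $2^{\Theta(n)}$ for mixtures of linear, weak, and interval orders, a system of size $2^{\Theta(n\log n)}$ for mixtures of semiorders, and the lower bound $(3/2)^{\lfloor n/2\rfloor}$ for all four. My system for WU is a short consequence of their system for linear orders. Their lower bound passes to the partial order polytope, which has the linear ordering polytope as a face. I know of no earlier bound for it beyond $2^{\Omega(n)}$. \citet{doignon} study facets of these polytopes, and \citet{chang} turn flow systems into fast tests of random utility. The polytopes in this paper differ from the order polytopes in that a tie cannot be told from an even split of strict preferences.

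The description of extreme points uses the implication classes of \citet{gallai}. Its MU part is close to \citet{borobia}, who characterizes the $\{0,\frac12,1\}$-valued extreme points of the larger polytope defined by the triangle inequalities.

The lower bounds follow the factorization approach of \citet{yannakakis}, \citet{gouveia}, and \citet{fiorini}, and the strategy of \citet{lee} for passing from sums of squares to arbitrary semidefinite systems. Exponential semidefinite bounds were recently obtained by \citet{openai} for the matching polytope and by \citet{kothari} for constraint satisfaction; see also \citet{bounded}. Lemma~\ref{lem:lift} below belongs to this line of work. The idea in its proof of smoothing matrix square roots one coordinate at a time originates, to my knowledge, in \citet{openai}. I prove the version I need and claim no novelty for it. Given that lemma, the $2^{\Omega(n)}$ bounds for SS and WU are routine. The new ingredients are the encoding of quadratically many variables in a partial order and the hard formula of product form. The latter adapts the parity arguments of \citet{grigoriev} and \citet{schoenebeck}.

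Section~\ref{sec:model} sets out the models and their extreme points. Section~\ref{sec:size} presents the linear systems and the lower bounds. Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Collective Rationalizability and Its Extreme Points}\label{sec:model}

\subsection{Three Models and Their Types}

Let $Z$ be a set of $n\ge3$ options and let $m=\binom n2$. A choice rule assigns to distinct $x,y$ a probability $\rho(x,y)=1-\rho(y,x)$, and is identified with a vector in $[0,1]^m$. Its \textit{margin} is
\[
X(x,y)=2\rho(x,y)-1=-X(y,x).
\]
Like \citet{si}, I work with the closures of the three models, which are described by stochastic transitivity.

\begin{definition}[\textbf{Collective Rationalizability}]\label{def:models}
A choice rule satisfies WU if the options can be listed as $x_1,\dots,x_n$ with $X(x_i,x_j)\ge0$ for $i<j$. It satisfies MU, respectively SS, if the list can be chosen so that also, for all $i<j<k$,
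\[
X(x_i,x_k)\ge\min\{X(x_i,x_j),X(x_j,x_k)\},\quad\text{respectively}\quad
X(x_i,x_k)\ge\max\{X(x_i,x_j),X(x_j,x_k)\}.
\]
The collectively rationalizable sets $\QW,\QM,\QS$ are the convex hulls of these three classes.
\end{definition}

Let $R$ be an acyclic relation on $Z$, with $xRy$ read as ``$x$ is surely chosen over $y$.'' Two distinct options are \textit{comparable} if $R$ relates them in some direction, and \textit{tied} otherwise. Let $\rho_R$ be the rule whose margin $X_R(x,y)$ is $1$ if $xRy$, is $-1$ if $yRx$, and is $0$ on ties. A \textit{partial order} is an irreflexive transitive relation. A \textit{semiorder} is a relation of the form $xRy\iff u(x)>u(y)+1$ for some $u:Z\to\R$. By shrinking $u$ slightly and then perturbing it, one can always take $u$ \textit{generic}, meaning that no two utilities differ by an integer.

\begin{lemma}[\textbf{Types}]\label{lem:types}
The sets $\QS$, $\QM$, and $\QW$ are the convex hulls of the rules $\rho_R$, where $R$ ranges over semiorders, partial orders, and acyclic relations, respectively.
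\end{lemma}

I call these relations the \textit{types} of the model. Their rules are the candidates of \citet{si}.

\subsection{Characterization of Extreme Points}

A type fails to be extreme when some of its ties can be explained by disagreement between other types. Transitivity limits such disagreement, because breaking one tie can force another to be broken.

\begin{definition}[\textbf{Locked Ties}]
Let $R$ be a partial order. If $x$ is tied with both $y$ and $w$, and $y,w$ are comparable, then the ordered ties $(x,y)$ and $(x,w)$ are linked, and so are $(y,x)$ and $(w,x)$. A tie $\{x,y\}$ is locked if a chain of links leads from $(x,y)$ to $(y,x)$. A tie component is a connected component, with at least two options, of the graph of ties.
\end{definition}

\begin{theorem}[\textbf{Extreme Points}]\label{thm:extreme}
The extreme points of the three sets are exactly the following rules $\rho_R$.
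\begin{enumerate}[(i).]
\item For $\QS$: $R$ is a semiorder in which every tie component contains a locked tie.
\item For $\QM$: $R$ is a partial order in which every tie is locked.
\item For $\QW$: $R$ is acyclic and contains a directed path through all options. There are $n!\,2^{m-n+1}$ such relations.
\end{enumerate}
\end{theorem}

\begin{example}
On seven options let $x_iRx_j$ if $j-i\ge3$. This is the limit of the example by which \citet{si} separates Collective SS from random utility. Writing only indices, the chain
\[
(1,3),\ (4,3),\ (4,6),\ (4,2),\ (4,5),\ (7,5),\ (3,5),\ (3,1)
\]
locks a tie, so $\rho_R$ is extreme in $\QS$. Now add an eighth option with the same utility as $x_4$. The tie $\{x_4,x_8\}$ is linked to no other tie. The new rule is therefore extreme in $\QS$ but not in $\QM$.
\end{example}

\section{Optimal Size of the Characterization}\label{sec:size}

A \textit{linear system of size $r$} consists of $r$ linear inequalities and any number of linear equations, in any number of variables. A \textit{semidefinite system of size $r$} consists of linear equations on an $r\times r$ positive semidefinite matrix. A system \textit{describes} $K\subseteq\R^m$ if $K$ is an affine image of its solution set. The least size of a system describing $K$ is its linear or semidefinite \textit{extension complexity}. For bounded $K$, a linear system gives a semidefinite one of the same size, by placing the slacks on a diagonal.

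\begin{definition}[\textbf{Tolerance}]
A system characterizes $Q\subseteq\R^m$ with tolerance $\varepsilon$ if it describes a set $K$ with
\[
Q\subseteq K\subseteq Q+[-\varepsilon,\varepsilon]^m.
\]
The characterization is exact if $\varepsilon=0$.
\end{definition}

\begin{theorem}[\textbf{Optimal Characterizations}]\label{thm:size}
There is a constant $c_0>0$ such that the following hold, the lower bounds for all sufficiently large $n$.
\begin{enumerate}[(i).]
\item $\QM$ has an exact linear characterization of size $2^{n^2/8+O(n)}$. Every linear or semidefinite characterization of $\QM$ with tolerance $10^{-5}$ has size at least $2^{c_0n^2}$.
\item For every integer $k\ge1$, $\QS$ has a linear characterization with tolerance $\frac1{2k}$ and size at most $(n+1)(k+2)^n+2m$.
\item $\QW$ has an exact linear characterization of size $n2^{n-1}+2m$.
\item Every linear or semidefinite characterization of $\QS$ or $\QW$ with tolerance $10^{-5}$ has size at least $2^{c_0n}$.
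\end{enumerate}
\end{theorem}

The partial order polytope is the convex hull of the indicator vectors of all partial orders on $Z$. It has at most $3^m$ vertices and maps affinely onto $\QM$. Part (i) therefore has the following consequence.

\begin{corollary}[\textbf{Partial Orders and Facets}]
The linear and semidefinite extension complexities of the partial order polytope are $2^{\Theta(n^2)}$. The polytope $\QM$ has $2^{\Omega(n^2)}$ facets.
\end{corollary}

\begin{remark}
With the 17 snacks in the first application of \citet{si}, part (iii) replaces about $3.6\times10^{14}$ blocks by about $1.1\times10^6$ inequalities. Part (ii) helps only when $n$ is large relative to $k$. The lower bounds are asymptotic, and the constant $c_0$ obtained here is very small.
\end{remark}

\subsection{Three Linear Systems}

\textbf{Moderate Utility.} The idea is to enumerate the comparisons inside two halves of $Z$ and to leave the comparisons between the halves as variables. A \textit{frame} $\omega=(A,R_1,R_2)$ consists of a set $A$ of $\lfloor n/2\rfloor$ options, a partial order $R_1$ on $A$, and a partial order $R_2$ on $Z\setminus A$. Each frame has a weight $\lambda_\omega$ and variables $t_\omega(x,y)$ for $x\in A$, $y\notin A$. Let $X_\omega$ be the antisymmetric function equal to $\lambda_\omega X_{R_1}$ on $A$, to $\lambda_\omega X_{R_2}$ on $Z\setminus A$, and to $t_\omega$ on $A\times(Z\setminus A)$. The system is
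\begin{equation}\label{eq:mu}
\begin{gathered}
X=\sum_\omega X_\omega,\qquad \sum_\omega\lambda_\omega=1,\qquad 0\le t_\omega(x,y)\le\lambda_\omega,\\
t_\omega(x,y)\le t_\omega(x',y)\ \text{ if }x'R_1x,\qquad
t_\omega(x,y)\le t_\omega(x,y')\ \text{ if }yR_2y'.
\end{gathered}
\end{equation}
Each frame contributes an order polytope in the sense of \citet{stanley}, and the frames are combined by the disjunctive method of \citet{balas}.

\textbf{Simple Scalability.} Consider the acyclic network whose nodes mark each option as \textit{waiting}, as \textit{done}, or with a label in $\{1,\dots,k\}$. At the source all options are waiting, and at the sink all are done. There are two kinds of arcs.
\begin{itemize}
\item An \textit{insertion} gives a label $j$ to a waiting option $y$. It records $xRy$ for each $x$ that is done or has label at least $j+1$. It records $yRx$ for each $x$ with label at most $j-2$.
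\item A \textit{closing}, available when some option has a label, marks all labeled options as done. It records nothing.
\end{itemize}
Let $X_a$ be the margin of the relation recorded by arc $a$. The system asks for a nonnegative unit flow $\phi$ from source to sink with
\begin{equation}\label{eq:ss}
\Big|X(x,y)-\sum_a\phi_aX_a(x,y)\Big|\le\frac1k\qquad\text{for all pairs }\{x,y\}.
\end{equation}
Its analysis uses the shifting technique of \citet{hochbaum}.

\textbf{Weak Utility.} Consider the network on the subsets of $Z$ with an arc $(A,y)$ from $A$ to $A\cup\{y\}$ for each $y\notin A$ \citep{davis}. The system asks for a nonnegative unit flow $\phi$ from $\varnothing$ to $Z$ with
\begin{equation}\label{eq:wu}
X(x,y)\le\sum_{A:\ x\in A,\ y\notin A}\phi_{(A,y)}\qquad\text{for all }x\ne y.
\end{equation}
In words, Collective WU describes a population of which one half follows random utility and the other half chooses arbitrarily.

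\begin{proposition}[\textbf{Validity of the Systems}]\label{prop:systems}
Systems \eqref{eq:mu}, \eqref{eq:ss}, and \eqref{eq:wu} have the sizes and tolerances stated in Theorem~\ref{thm:size}(i)--(iii).
\end{proposition}

\subsection{Lower Bounds}

Let $V$ be a finite set. An \textit{assignment} $z\in\{0,1\}^{V\times V}$ gives a value to each \textit{variable} $(u,v)$. A \textit{literal} is a triple $(\sigma,u,v)\in\{+,-\}\times V\times V$, with value
\[
z_{uv}\ \text{ if }\sigma=+,\qquad\qquad 1-z_{vu}\ \text{ if }\sigma=-.
\]
Note the transposition: the negation of $(+,u,v)$ is $(-,v,u)$. For $\cE\subseteq V^5$, an \textit{$\cE$-clause} is a triple $C=(\bm\sigma,e,f)\in\{+,-\}^5\times\cE\times\cE$. Its value $C(z)\in\{0,1\}$ is the disjunction of the five literals $(\sigma_i,e_i,f_i)$.

\textbf{\textit{Step 1: Encode clauses in choice probabilities.}}

\begin{lemma}[\textbf{Encoding}]\label{lem:encode}
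Let $\cC$ be a set of $\cE$-clauses. Fix a model, and suppose that
\[
n\ge 6+28|V|+64|\cE|\ \text{ for MU},\qquad n\ge8|V|^2+4|\cC|\ \text{ for SS or WU}.
\]
Then there are a type $R_z$ for each assignment $z$, an assignment $z(R)$ for each type $R$, and an affine function $\Phi_C$ of the margins for each $C\in\cC$, such that
\[
\Phi_C(X_{R_z})=C(z)\ \text{ for all }z,\qquad \Phi_C(X_R)\ge C(z(R))\ \text{ for all types }R.
\]
The absolute values of the nonconstant coefficients of each $\Phi_C$ sum to at most $300$.
\end{lemma}

The difference between the models appears here. If $|\cE|=O(|V|)$, then MU needs only $O(|V|)$ options to hold $|V|^2$ variables.

\textbf{\textit{Step 2: Find a hard formula with $|\cE|=O(|V|)$.}} For a set $S$ of variables, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. A \textit{pseudo-expectation of order $D$} is a linear functional $\pE$ on real functions of $z$ such that $\pE1=1$, $|\pE\chi_S|\le1$ for all $S$, and $\pE p^2\ge0$ for all polynomials $p$ of degree at most $D$.

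\begin{lemma}[\textbf{Hard Formula of Product Form}]\label{lem:hard}
There are constants $\kappa,\delta>0$ with the following property. Let $|V|=\nu$ be large and put $N=\nu^2$. There exist $\cE\subseteq V^5$ with $|\cE|\le\kappa\nu$, a list of at most $2^{16}N$ $\cE$-clauses with average value $F(z)$, and a pseudo-expectation of order $\lfloor\delta N/4\rfloor$, such that
\[
F(z)\ge\tfrac{61}{64}\ \text{ for all }z,\qquad \pE F=\tfrac{60}{64}.
\]
\end{lemma}

\textbf{\textit{Step 3: Pass from sums of squares to all semidefinite systems.}} Write $[k]=\{1,\dots,k\}$. For $\xi\in(\{0,1\}^k)^N$ and $\bm j\in[k]^N$, let $\xi_{\bm j}=(\xi_{1,j_1},\dots,\xi_{N,j_N})$.

\begin{lemma}[\textbf{Lifting}]\label{lem:lift}
Let $g:\{0,1\}^N\to[0,1]$ satisfy $\pE g\le-\gamma<0$ for a pseudo-expectation of order $D$. Suppose that $g(\xi_{\bm j})=\tr(A(\xi)B(\bm j))$ for all $\xi$ and $\bm j$, where $A(\xi)$ and $B(\bm j)$ are positive semidefinite $r\times r$ matrices. Then $r\ge\gamma\,k^{D/4}3^{-N}$.
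\end{lemma}

Appendix~\ref{app:main} combines the three steps.

\section{Conclusion}\label{sec:conclusion}

The three collective models are nested, but the cost of describing them is not monotone in that nesting. At a small fixed tolerance, the cost for Simple Scalability and Weak Utility is exponential in the number of options. For Moderate Utility it is exponential in the number of pairs. Two matters are not settled in this paper.

\textbf{Exact systems for Simple Scalability.} Theorem~\ref{thm:extreme}(i) is exact, but system \eqref{eq:ss} has a positive tolerance. I do not determine the optimal size at tolerance zero.

\textbf{Constants.} I do not determine the best constant in the exponent for Moderate Utility, or the largest tolerance at which the exponent remains quadratic.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:types}}

Each type satisfies Definition~\ref{def:models}: list the options along a linear extension, or by decreasing utility for a semiorder. Conversely, let $X$ satisfy one of the models and put $R_t=\{(x,y):X(x,y)>t\}$ for $0<t<1$. Then $X=\int_0^1X_{R_t}\,dt$, a finite convex combination, so it suffices to show that $R_t$ is a type.

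All pairs of $R_t$ point forward in the list, so $R_t$ is acyclic. Under MU it is transitive. Under SS, a pair $xR_ty$ stays in $R_t$ when $x$ is replaced by an earlier option or $y$ by a later one. This gives two properties. First, $xR_ty$ and $x'R_ty'$ imply $xR_ty'$ or $x'R_ty$, according to which of $x,x'$ is earlier. Second, $xR_tyR_tw$ implies $xR_tv$ or $vR_tw$ for every $v$, according to the position of $v$ relative to $y$. A finite irreflexive relation with these two properties is a semiorder \citep{scott}.\qed

\subsection{Proof of Theorem \ref{thm:extreme}}

By Lemma~\ref{lem:types} every extreme point is a type's rule. If $\rho_R=\sum_i\lambda_i\rho_{R_i}$ is a convex combination with positive weights, then every $R_i$ contains $R$.

\textbf{Weak Utility.} If no directed path joins $x$ and $y$ in either direction, then $R\cup\{(x,y)\}$ and $R\cup\{(y,x)\}$ are acyclic, and $\rho_R$ is the midpoint of their rules. Otherwise the transitive closure of $R$ is a linear order, which is equivalent to $R$ containing a path through all options. Then every acyclic $R_i\supseteq R$ lies inside that linear order. So $X_{R_i}\ge X_R$ on all forward pairs, and averaging forces equality. For the count, choose the path and any subset of the other $m-n+1$ forward pairs.

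\textbf{Preliminaries on partial orders.} In any partial order, transitivity gives
\begin{equation}\label{eq:mono}
yRw\quad\Longrightarrow\quad X_R(x,w)\ge X_R(x,y)\qquad(x\ne y,w).
\end{equation}
Call the equivalence classes of ordered ties under chains of links simply \textit{classes}. Suppose $\rho_R=\sum_i\lambda_i\rho_{R_i}$ with partial orders $R_i$ and positive weights. If $(x,y)$ and $(x,w)$ are linked with $yRw$, then \eqref{eq:mono} holds for each $R_i$ and is an equality on average. Hence each $X_{R_i}$ is constant on each class of $R$. By antisymmetry,
\begin{equation}\label{eq:locked}
\text{every locked tie of $R$ is a tie of every $R_i$.}
\end{equation}

The classes are the implication classes of the graph of ties. I use three classical facts. A class that differs from its reverse is a transitive relation. If no class equals its reverse, the graph has a transitive orientation. For these two, see \citet{gallai} or \citet[Chapter~5]{golumbic}. Finally, if $T$ is a transitive orientation of all ties of a partial order $R$, then $R\cup T$ and $R\cup T^{-1}$ are linear orders \citep{dushnik}.

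\textbf{Moderate Utility.} If all ties are locked, $\rho_R$ is extreme by \eqref{eq:locked}. Otherwise some class $T$ differs from its reverse, and so is transitive. Suppose $xTy$ and $yRw$. Then $w\ne x$, and $wRx$ is impossible because it would give $yRx$. So either $xRw$, or $(x,w)$ is a tie linked to $(x,y)$ and hence lies in $T$. The case $xRy$, $yTw$ is symmetric. Thus $R\cup T$ is a partial order, and so is $R\cup T^{-1}$. The rule $\rho_R$ is the midpoint of their rules.

\textbf{Simple Scalability: necessity.} Let $B$ be a tie component without a locked tie, and let $T$ be a transitive orientation of its ties. An option outside $B$ is comparable with all of $B$ and cannot lie between two tied options. Since $B$ is connected, it lies above all of $B$ or below all of $B$. So $R\cup T$ is obtained by stacking a semiorder, a linear order, and a semiorder, and is itself a semiorder. The same holds for $R\cup T^{-1}$, and $\rho_R$ is again a midpoint.

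\textbf{Simple Scalability: sufficiency.} A \textit{color} is the set of unordered ties underlying a class, and its \textit{span} is the set of options it touches. The colors partition the ties, and each color is a connected graph on its span. The following two facts are also Gallai's.

(a) \textit{An option $w$ outside the span of a color $\beta$ is tied with all of the span or with none of it.} Indeed, if $\{x,y\}\in\beta$ and $w$ is tied with $x$ but comparable with $y$, then $\{x,w\}\in\beta$.

(b) \textit{Distinct colors have distinct spans.} Otherwise take $\{x,y\}\in\beta$ and $\{x,w\}\in\beta'$, where $\beta\ne\beta'$ have the same span. Then $y,w$ are tied, and by symmetry we may assume $\{y,w\}\notin\beta$. So $w$ is joined to both ends of a tie of $\beta$ by ties outside $\beta$. This property passes from $\{p,q\}\in\beta$ to $\{p,q'\}\in\beta$ when $q,q'$ are comparable. Indeed, $q'\ne w$ because $w$ is tied with $q$. Also $w$ is tied with $q'$, since otherwise $\{p,w\}\in\beta$, and $\{w,q'\}$ has the color of $\{w,q\}$. So the property holds for every tie of $\beta$, and $w$ is not in its span, a contradiction.

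Let $B$ be a tie component of the semiorder $R$, and let $\alpha$ be the color of a locked tie in $B$. All ties of $\alpha$ are locked.

I claim that $\alpha$ spans $B$. If its span $M$ were smaller, then by (a) and connectivity some $w\in B\setminus M$ would be tied with all of $M$. Take a generic utility with $u(w)=0$, so that $0<|u|<1$ on $M$. Let $L_1$ rank $M$ by decreasing fractional part of $u$. Let $L_2$ rank the options of positive utility above the others, and each of the two groups by increasing fractional part. On $M$ we have $\rho_R=\frac12(\rho_{L_1}+\rho_{L_2})$. This contradicts \eqref{eq:locked} for the restriction of $R$ to $M$, in which the ties of $\alpha$ are still locked.

Now let $\rho_R=\sum_i\lambda_i\rho_{R_i}$ with semiorders $R_i$ and positive weights. Suppose a tie $\{x,y\}\subseteq B$ of $R$ is comparable in some $R_i$. Its color is not $\alpha$, so by (b) its span $M$ is a proper subset of $B$. By (a), $B\setminus M$ splits into the set $W$ of options tied with all of $M$ and the set $U$ of options comparable with all of $M$.

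If $U$ is empty, then $W\times M$ is closed under links, so no tie between $W$ and $M$ is locked. This is impossible because $\alpha$ connects $B$. If $U$ is nonempty, then $\alpha$ contains a tie $\{w,v\}$ with $v\in U$ and $w\notin U$, and necessarily $w\in W$. As $v$ is comparable with $x$ and $y$, the ties $\{w,x\}$ and $\{w,y\}$ also lie in $\alpha$. By \eqref{eq:locked}, in $R_i$ the option $w$ is tied with the three pairwise comparable options $v,x,y$. But three utilities that are pairwise more than $1$ apart do not fit in an interval of length $2$. Hence every $R_i$ equals $R$.\qed

\subsection{Proof of Proposition \ref{prop:systems}}

\textbf{Moderate Utility.} Fix a frame with $\lambda_\omega>0$. For $0<s<1$, let $T_s=\{(x,y):t_\omega(x,y)>s\lambda_\omega\}$. The last two conditions in \eqref{eq:mu} make $R_1\cup R_2\cup T_s$ transitive. Integrating its margin over $s$ gives $X_\omega/\lambda_\omega$. Frames of weight zero have $X_\omega=0$, so every solution gives a rule in $\QM$. Conversely, any partial order gives a solution with a single frame, in which $A$ consists of the top $\lfloor n/2\rfloor$ options of a linear extension. The solution set is convex, so the system is exact.

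There are $2^{s^2/4+O(s)}$ partial orders on $s$ labeled points \citep{kleitman}. So there are $2^{n^2/8+O(n)}$ frames, each with $O(n^3)$ inequalities.

\textbf{Simple Scalability.} There are $nk(k+2)^{n-1}$ insertions and at most $(k+2)^n$ closings, which gives the size. A unit flow in an acyclic network is a convex combination of source--sink paths. The closings on a path divide the options into consecutive groups, and the recorded relation places earlier groups above later ones. Within a group it is the semiorder whose utility is the label plus a number in $(0,1)$ that decreases with the time of insertion. So each path records a semiorder, and every solution $\rho$ is within $\frac1{2k}$ of $\QS$ in each coordinate.

Conversely, let $R$ be a semiorder with generic utility $u$. For $s\in\{0,\dots,k-1\}$, write
\[
\lfloor u(x)\rfloor+s=k\,q_s(x)+j_s(x)-1,\qquad q_s(x)\in\mathbb Z,\quad j_s(x)\in[k].
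\]
Group the options by $q_s$ and process the groups in decreasing order. Within a group, insert the options by decreasing fractional part of $u$, with labels $j_s$, and then close. The recorded relation agrees with $R$ within groups, and on pairs whose integer parts differ by at least two. A pair whose integer parts differ by one is split between groups for exactly one $s$, and its margin then changes by at most one. So the average of the $k$ paths satisfies \eqref{eq:ss} for $X_R$. By convexity all of $\QS$ is feasible.

\textbf{Weak Utility.} The WU rules compatible with a linear order $L$ form the set $\frac12\rho_L+\frac12[0,1]^m$. So $\rho\in\QW$ if and only if $2\rho-\pi\in[0,1]^m$ for some mixture $\pi$ of the rules $\rho_L$. This is equivalent to $X(x,y)\le\pi(x,y)$ for all ordered pairs. Paths in the subset network correspond to linear orders, and the right side of \eqref{eq:wu} is the weight of the paths that add $x$ before $y$. The network has $n2^{n-1}$ arcs.\qed

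\subsection{Proof of Lemma \ref{lem:encode}}

Surplus options can be placed below all others in a fixed order, so I ignore them.

\textbf{Moderate Utility: the partial orders $R_z$.} The options are
\begin{itemize}
\item $s_j,t_j$ for $j\in\{1,2,3\}$;
\item $a^{i\sigma}_u,b^{i\sigma}_u$ and $g^\sigma_u,h^\sigma_u$ for $u\in V$, $\sigma\in\{+,-\}$, $i\in\{0,\dots,5\}$;
\item $c_{\bm\sigma e},d_{\bm\sigma e}$ for $\bm\sigma\in\{+,-\}^5$, $e\in\cE$.
\end{itemize}
There are $6+28|V|+64|\cE|$ of them. The \textit{fixed arcs}, for all values of the indices, are
\begin{gather*}
t_j\to s_l\ \ (j\ne l),\qquad a^{0+}_u\to s_1,\qquad t_1\to b^{0-}_u,\qquad b^{0+}_u\to a^{0-}_u,\\
g^\sigma_u\to a^{i\sigma}_u,\quad b^{i\sigma}_u\to h^\sigma_u\ \ (0\le i\le5),\qquad
c_{\bm\sigma e}\to a^{i\sigma_i}_{e_i},\quad b^{i\sigma_i}_{e_i}\to d_{\bm\sigma e}\ \ (1\le i\le5).
\end{gather*}
Given $z$, add the six arcs $a^{i\sigma}_u\to b^{i\sigma}_v$, $0\le i\le5$, for every true literal $(\sigma,u,v)$. Every arc points forward in the sequence of layers
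\[
\{t,g,c\},\quad\{a^{i+}\},\quad\{b^{i+}\},\quad\{a^{i-}\},\quad\{b^{i-}\},\quad\{s,h,d\}.
\]
So the transitive closure $R_z$ is a partial order. Its margin $X$ has four properties.
\begin{enumerate}[(P1)]
\item $X(s_j,t_j)=0$. From $t_j$ one reaches only the $s_l$ with $l\ne j$ and, if $j=1$, options $b^{0-}_u$ and $h^-_u$.
\item $X(a^{i\sigma}_u,b^{i\sigma}_v)$ and $X(g^\sigma_u,h^\sigma_v)$ equal the value of $(\sigma,u,v)$. A path between adjacent layers is a single arc. A path from $g^\sigma_u$ to $h^\sigma_v$ must begin by going to some $a^{i\sigma}_u$ and end by coming from some $b^{i'\sigma}_v$.
\item $X(a^{0+}_u,b^{0-}_u)=0$. A path would have the form $a^{0+}_u\to b^{0+}_v\to a^{0-}_v\to b^{0-}_u$, which requires both $(+,u,v)$ and its negation $(-,v,u)$ to be true.
\item $X(c_{\bm\sigma e},d_{\bm\sigma f})=C(z)$ for $C=(\bm\sigma,e,f)$. For $i\ge1$, all arcs out of $b^{i\sigma}_v$ end in the last layer. So the only possible paths are $c_{\bm\sigma e}\to a^{i\sigma_i}_{e_i}\to b^{i\sigma_i}_{f_i}\to d_{\bm\sigma f}$.
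\end{enumerate}

\textbf{Moderate Utility: the functions $\Phi_C$.} For four distinct options, put
\[
\Delta(p_1,p_2,p_3,p_4)=2-X(p_1,p_2)-X(p_2,p_3)-X(p_3,p_4)-X(p_4,p_1).
\]
On any partial order this is a nonnegative integer. Indeed, a negative value needs three of the margins to equal $1$, and transitivity then makes the fourth $-1$.

Fix $C=(\bm\sigma,e,f)$. Its \textit{checks} are the following affine functions. First take
\begin{equation}\label{eq:c1}
\Delta(t_j,s_l,t_l,s_j),\qquad 1\le j<l\le3.
\end{equation}
Next, for each $i\in[5]$, write $(\sigma,u,v)=(\sigma_i,e_i,f_i)$, let $(p,q)$ be the variable of this literal, and take
\begin{gather}
\Delta(a^{0+}_p,s_1,t_1,b^{0-}_p),\qquad \Delta(a^{0+}_p,b^{0+}_q,a^{0-}_q,b^{0-}_p),\label{eq:c2}\\
\Delta(g^\sigma_u,a^{0\sigma}_u,b^{0\sigma}_v,h^\sigma_v),\qquad \Delta(g^\sigma_u,a^{i\sigma}_u,b^{i\sigma}_v,h^\sigma_v).\label{eq:c3}
\end{gather}
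Finally take $1-X(x,y)$ for each fixed arc $x\to y$ that appears in these functions, leaves $c_{\bm\sigma e}$, or enters $d_{\bm\sigma f}$. There are $23$ checks of the form $\Delta$ and at most $6+5\cdot9=51$ others. Each check is a nonnegative integer on every partial order, and by (P1)--(P3) each vanishes on every $R_z$. Define
\[
\Phi_C=X(c_{\bm\sigma e},d_{\bm\sigma f})+2\cdot(\text{sum of the checks of }C).
\]
Its coefficients have absolute sum at most $1+2(92+51)<300$. By (P4), $\Phi_C(X_{R_z})=C(z)$.

For an arbitrary partial order $R$, let $z(R)_{pq}=1$ exactly when $a^{0+}_pR\,b^{0+}_q$. If some check is nonzero at $X=X_R$, then $\Phi_C\ge-1+2\ge C(z(R))$. So assume that all checks vanish. Then all the fixed arcs just named belong to $R$.

By \eqref{eq:c1}, $X(s_j,t_j)+X(s_l,t_l)=0$ for all three pairs $j<l$, so $X(s_1,t_1)=0$. The first function in \eqref{eq:c2} then gives $X(a^{0+}_p,b^{0-}_p)=0$, and the second gives
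\[
X(a^{0+}_p,b^{0+}_q)+X(a^{0-}_q,b^{0-}_p)=1.
\]
These two margins therefore lie in $\{0,1\}$ and equal $z(R)_{pq}$ and $1-z(R)_{pq}$. Thus $X(a^{0\sigma}_u,b^{0\sigma}_v)$ is the value of the $i$th literal at $z(R)$. By \eqref{eq:c3}, so is $X(a^{i\sigma}_u,b^{i\sigma}_v)$. Lastly, $\Delta(c_{\bm\sigma e},a^{i\sigma}_u,b^{i\sigma}_v,d_{\bm\sigma f})\ge0$ shows that $X(c_{\bm\sigma e},d_{\bm\sigma f})$ is at least this value. This holds for each $i$, so $\Phi_C(X_R)\ge C(z(R))$.

\textbf{Weak Utility.} This is the standard reduction from stable sets to acyclic subgraphs. Form a graph whose nodes are the literals and the clauses of $\cC$. Join each literal $\ell$ to its negation $\bar\ell$ and to the clauses containing it. Each node $v$ has two options $p_v,q_v$, and each edge $\{v,w\}$ gives fixed arcs $q_v\to p_w$ and $q_w\to p_v$. A node is \textit{active} under $z$ if it is a true literal or a false clause. Let $R_z$ consist of the fixed arcs and the arcs $p_v\to q_v$ for active $v$. Active nodes are never adjacent, so $R_z$ is acyclic.

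For an acyclic $R$ with indicator function $r$, put $s_v=r(p_v,q_v)$ and $z(R)_{uv}=s_{(+,u,v)}$. Let $C$ have literals $\ell_1,\dots,\ell_5$, and let $J_i$ be the four fixed arcs of the edges $\{\ell_i,\bar\ell_i\}$ and $\{C,\ell_i\}$. Define
\[
\Psi_C=(1-s_C)+\sum_{i=1}^5\Big[1-s_{\ell_i}-s_{\bar\ell_i}+2\sum_{(x,y)\in J_i}(1-r(x,y))\Big].
\]
If an arc of $J_i$ is missing from $R$, the $i$th bracket is at least $1$. Otherwise acyclicity gives $s_{\ell_i}+s_{\bar\ell_i}\le1$ and $s_C+s_{\ell_i}\le1$. So $\Psi_C$ is a nonnegative integer, and $\Psi_C=0$ forces $s_C=1$, $s_{\ell_i}=0$, and $s_{\bar\ell_i}=1$ for all $i$. Hence $\Psi_C\ge C(z(R))$. Also $\Psi_C=C(z)$ on $R_z$.

The coefficients of $r$ in $\Psi_C$ are nonpositive and have absolute sum $51$. Obtain $\Phi_C$ by replacing $r$ with $X$. We have $X_R\le r$ always, with equality for $R_z$ on all pairs that occur. So $\Phi_C$ has the required properties.

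\textbf{Simple Scalability.} Add to the preceding $R_z$ the arcs $q_v\to p_v$ for inactive $v$. The relation stays acyclic, because such a $p_v$ has no outgoing arc. Extend it to a linear order, and insert a new option $x'$ immediately below each option $x$. This linear order is the new $R_z$, and it still has $\Psi_C=C(z)$. Put
\[
\Pi(x,y)=X(x,y')-X(x',y)+3\big(2-X(x,x')-X(y,y')\big),
\]
which vanishes on every $R_z$.

Consider any semiorder $R$. If $xRx'$ or $yRy'$ fails, then $\Pi\ge1$. Otherwise \eqref{eq:mono} gives $X(x,y')\ge X(x,y)\ge X(x',y)$, so $\Pi\ge0$. In that case also $xRy'$ or $yRx'$, so $\Pi\ge1$ if $x,y$ are tied. Hence
\[
\tfrac12\big(1+X(x,y)-\Pi(x,y)\big)\le r(x,y),
\]
with equality on every $R_z$. Obtain $\Phi_C$ by substituting the left side for $r$ in $\Psi_C$. The coefficients have absolute sum at most $51\cdot\frac92<300$.\qed

\subsection{Proof of Lemma \ref{lem:hard}}

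Fix $\delta=2^{-32}$, $\theta=10\delta$, and $\eta=\theta^5$.

\textbf{A nearly uniform distribution on clauses.} Draw a list of $\kappa\nu$ independent uniform elements of $V^5$, and let $\cE$ be its set of entries. By Hoeffding's inequality, the probability that the frequency in the list of some product set $V_1\times\dots\times V_5$ differs from its density by more than $\eta/3$ is at most
\[
2\cdot2^{5\nu}\exp(-2\kappa\nu\eta^2/9).
\]
This tends to zero if $\kappa$ is a large enough integer. Now let $e,f$ be drawn independently from the list. The probability that their ten coordinates are not all distinct has expectation at most $45/\nu+1/(\kappa\nu)$. By Markov's inequality, for large $\nu$ we can fix a list for which this probability, and the error on every product set, are at most $\eta/3$.

Draw $\bm\sigma$ uniformly, draw $e,f$ from this list, and condition on the ten coordinates being distinct. The resulting clause has five distinct variables. For any sets $T_1,\dots,T_5$ of literals,
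\begin{equation}\label{eq:uniform}
\Pr\big[(\sigma_i,e_i,f_i)\in T_i\text{ for all }i\big]\le\prod_{i=1}^5\frac{|T_i|}{2N}+\eta.
\end{equation}
To see this, first remove the conditioning, at a cost of $\eta/3$. For fixed $\bm\sigma$ and $f$ the event is a product set in $e$, so $e$ can be replaced by a uniform element of $V^5$ at a cost of $\eta/3$. Then do the same for $f$. The five literals are now independent and uniform.

\textbf{Few clauses can be false.} Draw $M=2^{16}N$ independent clauses from this distribution. Under any $z$ exactly half the literals are false, so by \eqref{eq:uniform} each clause is false with probability at most $\frac1{32}+\eta$. By Hoeffding's inequality and a union bound, except with probability $2^N\exp(-2N)$, every $z$ falsifies at most $(\frac1{32}+\frac1{256}+\eta)M$ clauses.

\textbf{Small sets of clauses overlap little.} For a set $I\subseteq[M]$ of clauses, let $\rep(I)$ be $5|I|$ minus the number of distinct variables in them. Call $I$ \textit{crowded} if $\rep(I)\ge2|I|$. A disjoint union of crowded sets is crowded.

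Fix $I$ of size $s$ with $\delta N<s\le2\delta N$, and reveal its clauses one at a time. At most $\theta N$ variables have been seen at any stage, and their literals have density at most $\theta$. Let $J$ count the variables of the next clause that were seen before. By \eqref{eq:uniform}, conditionally on the past,
\[
\E\,\theta^{-J}\le\sum_{U\subseteq[5]}\theta^{-|U|}(\theta^{|U|}+\eta)\le64.
\]
The counts $J$ sum to $\rep(I)$, so $I$ is crowded with probability at most $(64\theta^2)^s$. There are at most $(3\cdot2^{16}/\delta)^s$ sets of size $s$, and $3\cdot2^{16}\cdot6400\,\delta<\frac12$. So, with probability tending to one, no set with $\delta N<|I|\le2\delta N$ is crowded. Fix a sample with this property and the preceding one.

Delete a largest crowded set $I_0$ of size at most $\delta N$, possibly empty. No nonempty set $I$ of at most $\delta N$ remaining clauses is crowded. Otherwise $I\cup I_0$ would be crowded, so it would have size at most $\delta N$, contradicting the choice of $I_0$. The average $F$ of the remaining clauses satisfies
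\[
1-F(z)\le\frac{9/256+\eta}{1-\delta}\le\frac3{64}\qquad\text{for all }z.
\]
From now on only remaining clauses are considered. Let $S_I$ be the set of variables that occur an odd number of times in $I$. At least $5|I|-2\rep(I)$ variables occur exactly once, so
\begin{equation}\label{eq:expand}
|S_I|\ge|I|+2\qquad\text{whenever }1\le|I|\le\delta N.
\end{equation}

\textbf{The pseudo-expectation.} Let $D=\lfloor\delta N/4\rfloor$. The product of $(-1)^{\ell(z)}$ over all occurrences of literals $\ell$ in the clauses of $I$ equals $\epsilon_I\chi_{S_I}(z)$ for a sign $\epsilon_I$. We have $S_{I\triangle I'}=S_I\triangle S_{I'}$ and $\epsilon_{I\triangle I'}=\epsilon_I\epsilon_{I'}$. Define
\[
\pE\chi_S=\begin{cases}\epsilon_I&\text{if }S=S_I\text{ for some }I\text{ with }|I|\le2D,\\0&\text{otherwise.}\end{cases}
\]
Such an $I$ is unique, by \eqref{eq:expand} applied to $I\triangle I'$. In particular $\pE1=1$.

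For sets $S,T$ of size at most $D$, write $S\sim T$ if $\pE\chi_{S\triangle T}\ne0$. Suppose $S\sim T$ and $T\sim U$, with witnesses $I$ and $I'$. Then $|I\triangle I'|\le4D\le\delta N$ and $|S_{I\triangle I'}|=|S\triangle U|\le2D$, so \eqref{eq:expand} gives $|I\triangle I'|\le2D$. Thus $\sim$ is an equivalence relation. On the equivalence class of $S_0$,
\[
\pE[\chi_S\chi_T]=\pE[\chi_S\chi_{S_0}]\;\pE[\chi_T\chi_{S_0}].
\]
So the matrix $(\pE[\chi_S\chi_T])_{|S|,|T|\le D}$ is block diagonal with positive semidefinite blocks of rank one. Hence $\pE$ is a pseudo-expectation of order $D$.

Finally, a clause $C$ with literals $\ell_1,\dots,\ell_5$ has $1-C=2^{-5}\prod_i(1+(-1)^{\ell_i})$. On expanding, the empty product and the full product each have pseudo-expectation $1$. Every other term is $\pm\chi_S$ for a nonempty proper subset $S$ of the five variables of $C$. If $S=S_I$ with $|I|\le2D$, then \eqref{eq:expand} applied to $I$ and to $I\triangle\{C\}$ gives $|S|\ge3$ and $5-|S|\ge3$, which is impossible. So these terms have pseudo-expectation $0$. Therefore $\pE C=\frac{15}{16}$ for each clause, and $\pE F=\frac{60}{64}$.\qed

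\subsection{Proof of Lemma \ref{lem:lift}}

All matrix norms are Frobenius norms, and expectations are uniform.

\textbf{Normalization} (compare \citealp{briet}). Restrict all matrices to the span of the ranges of the $A(\xi)$, which can only decrease $r$. Let $A_*$ maximize the determinant over the convex hull of the $A(\xi)$. Replace $A$ by $A_*^{-1/2}AA_*^{-1/2}$ and $B$ by $A_*^{1/2}BA_*^{1/2}$, so that $A_*=I$. The first-order condition gives $\tr A(\xi)\le r$. Also $\tr B(\bm j)=\tr(A_*B(\bm j))\le1$, since $g\le1$. Hence $\|A(\xi)\|\le r$ and $\|B(\bm j)\|\le1$.

\textbf{One coordinate.} Put $L=k^{1/4}$ and $w(b)=(1,(-1)^b/L)^T$ for $b\in\{0,1\}$. Let $Y$ be any function from $\{0,1\}^k$ to positive semidefinite matrices. I claim that there are positive semidefinite $G_1,\dots,G_k$ of twice the order with
\begin{equation}\label{eq:step}
(w(b)\otimes I)^TG_j\,(w(b)\otimes I)=\E[Y(\zeta)\mid\zeta_j=b],\qquad
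\E_j\|G_j\|^2\le\tfrac94\,\E\|Y\|^2.
\end{equation}
Write the positive square root of $\E[Y\mid\zeta_j=b]$ as $P_j+(-1)^b\Lambda_j$, with $P_j,\Lambda_j$ symmetric, and put
\[
G_j=\begin{pmatrix}P_j\\L\Lambda_j\end{pmatrix}\begin{pmatrix}P_j&L\Lambda_j\end{pmatrix}.
\]
The identity in \eqref{eq:step} is immediate. Moreover $P_j^2+\Lambda_j^2=\E Y$ and $P_j\Lambda_j+\Lambda_jP_j=\Gamma_j$, where $\Gamma_j=\E[(-1)^{\zeta_j}Y]$.

Let $v$ be a unit eigenvector of $\Lambda_j$ with eigenvalue $\lambda$. Since $P_j\pm\Lambda_j\succeq0$, we have $v^TP_jv\ge|\lambda|$, and so $|v^T\Gamma_jv|\ge2\lambda^2$. Summing squares over an orthonormal eigenbasis gives $\|\Lambda_j^2\|\le\frac12\|\Gamma_j\|$. Therefore
\[
\|G_j\|=\|P_j^2+L^2\Lambda_j^2\|\le\|\E Y\|+\tfrac{\sqrt k}2\|\Gamma_j\|.
\]
Bessel's inequality gives $\sum_j\|\Gamma_j\|^2\le\E\|Y\|^2$. The bound in \eqref{eq:step} now follows from the triangle inequality for the root mean square over $j$.

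\textbf{All coordinates.} Apply \eqref{eq:step} to $A$ as a function of $\xi_1$, for each fixed $\xi_2,\dots,\xi_N$. Apply it to the result as a function of $\xi_2$, for each fixed $j_1,\xi_3,\dots,\xi_N$, and so on. Multiplication by fixed matrices commutes with conditional expectation. So we obtain positive semidefinite matrices $G_{\bm j}$, with $r\times r$ blocks $G_{\bm j}[S,T]$ indexed by $S,T\subseteq[N]$, such that
\[
\sum_{S,T}L^{-|S|-|T|}\chi_S(z)\chi_T(z)\,G_{\bm j}[S,T]=\E[A(\xi)\mid\xi_{\bm j}=z],\qquad
\E_{\bm j}\|G_{\bm j}\|^2\le(\tfrac94)^Nr^2.
\]
Let $H_{ST}=\E_{\bm j}\tr(G_{\bm j}[S,T]B(\bm j))$. Then $H$ is positive semidefinite, $\|H\|\le\E_{\bm j}\|G_{\bm j}\|\le(\frac32)^Nr$, and
\[
g=\sum_{S,T}L^{-|S|-|T|}H_{ST}\,\chi_S\chi_T.
\]
The terms with $|S|,|T|\le D$ form a sum of squares of polynomials of degree at most $D$, so their pseudo-expectation is nonnegative. Bounding the other terms by Cauchy--Schwarz,
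\[
\gamma\le-\pE g\le L^{-D}\sum_{S,T}|H_{ST}|\le L^{-D}\,2^N\|H\|\le k^{-D/4}\,3^Nr.
\]
This is the stated bound.\qed

\subsection{Proof of Theorem \ref{thm:size}}\label{app:main}

The upper bounds are Proposition~\ref{prop:systems}. For the lower bounds, take $V$, $\cE$, $F$, and $\pE$ from Lemma~\ref{lem:hard}, with $|V|=\nu$ and $N=\nu^2$. Fix an integer $\tau$ such that $k=\tau^2$ satisfies $k^{\delta/20}\ge6$.

Let $\hat V=V\times[\tau]$. Let $\hat\cE\subseteq\hat V^5$ consist of all tuples that project into $\cE$, and let $\hat\cC$ consist of all $\hat\cE$-clauses that project to a clause of $F$. Then
\[
|\hat V|=\tau\nu,\qquad|\hat\cE|\le\tau^5\kappa\nu,\qquad|\hat\cC|\le2^{16}\tau^{10}\nu^2.
\]
So Lemma~\ref{lem:encode} applies to $\hat\cC$ for some $\nu=\Omega(n)$ under MU, and for some $\nu=\Omega(\sqrt n)$ under SS and WU. It therefore suffices to prove a lower bound $2^{\Omega(N)}$.

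Each variable in $V\times V$ has $k$ variables of $\hat V\times\hat V$ above it. An assignment on $\hat V\times\hat V$ is thus an element $\xi\in(\{0,1\}^k)^N$. Given $\bm j\in[k]^N$, replace each variable in each clause of $F$ by the copy that $\bm j$ selects. The resulting clauses lie in $\hat\cC$. Let $\Phi_{\bm j}$ be the average of their functions from Lemma~\ref{lem:encode}. Then
\[
\Phi_{\bm j}(X_{R_\xi})=F(\xi_{\bm j}),\qquad
\Phi_{\bm j}(X_R)\ge F\big(z(R)_{\bm j}\big)\ge\tfrac{122}{128}\quad\text{for every type }R.
\]

Suppose a semidefinite system of size $r$ characterizes the collective model with tolerance $10^{-5}$, and let $K$ be the set it describes. Changing each probability by at most $10^{-5}$ changes $\Phi_{\bm j}$ by at most $300\cdot2\cdot10^{-5}<\frac1{128}$. By Lemma~\ref{lem:types}, $\Phi_{\bm j}-\frac{121}{128}$ is therefore nonnegative on $K$.

After restricting to the span of the ranges of all feasible matrices, we may assume that the system has a positive definite solution. Strong duality for semidefinite programs then gives $B_{\bm j}\succeq0$ and $\beta_{\bm j}\ge0$ such that, at the image of any feasible matrix $Y$,
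\[
\Phi_{\bm j}-\tfrac{121}{128}=\tr(YB_{\bm j})+\beta_{\bm j}.
\]
For each $\xi$ choose a feasible $Y_\xi$ with image $\rho_{R_\xi}$. Put $A(\xi)=Y_\xi\oplus(1)$, $B(\bm j)=B_{\bm j}\oplus(\beta_{\bm j})$, and $g=F-\frac{121}{128}$. Then $g$ takes values in $[0,1]$, $\pE g=-\frac1{128}$, and $g(\xi_{\bm j})=\tr(A(\xi)B(\bm j))$. For large $N$ the order of $\pE$ is at least $\delta N/5$, so Lemma~\ref{lem:lift} gives
\[
r+1\ge\tfrac1{128}\,k^{\delta N/20}\,3^{-N}\ge\tfrac1{128}\,2^N.
\]
Here $N=\Omega(n^2)$ for MU, and $N=\Omega(n)$ for SS and WU. Linear systems are a special case.\qed

\end{document}
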